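# A Short Convergence Proof for Multigrid with a Schwarz-type Smoother in Elliptic Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Simon and Zulehner on one-shot multigrid with an additive Schwarz-type smoother. The setting is their distributed optimal control problem on a convex polygon, with linear finite elements, uniform refinement, a fixed regularization parameter and a suitably damped smoother. For a sufficiently large number $m$ of smoothing steps, the W-cycle contracts at the rate $O(1/\sqrt m)$ on all levels. The smoothing property follows from one energy inequality, and the approximation property from one resolvent identity. Apart from elementary facts on linear elements, we quote only $H^2$-regularity for the scalar Neumann problem.

## 1 Introduction

The optimality system (KKT system) of an elliptic optimal control problem couples a state $y$, a control $u$ and an adjoint state $p$. Its discretization is symmetric and indefinite. One-shot multigrid methods act on all three unknowns at once, so they need smoothers designed for saddle point problems.

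Patch smoothers go back to Vanka [21]. Schöberl and Zulehner [18] identified an additive version with the inexact Uzawa iteration of Bank, Welfert and Yserentant [1], and proved a smoothing estimate for it. Simon and Zulehner [19] adapted the construction to optimal control. Their main result, Theorems 2 and 3 of [19], consists of the approximation property and the smoothing property, which together give level-independent convergence.

Their proof rests on two external results. The first is the estimate from [18]. It requires transforming the iteration matrix into a special product and bounding the powers of such products, in the spirit of Reusken's lemma [16]. The later unified analysis of block smoothers [10] also relies on this bound. The second is Brenner's abstract theory [5]. Its nine assumptions are verified using Brezzi's theorem, regularity of the KKT system and a duality argument.

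Other smoothers have been analyzed, with bounds robust in the regularization parameter, in [17], [20] and [6]. In [6], too, the approximation property comes from stability, regularity and duality for the coupled system.

The aim of this paper is to prove the result of [19], for the same method and in the same norms, without either body of theory. Two observations suffice.

- After the sign of the second block row is changed, a smoothing step is an implicit Euler step for a monotone matrix. Testing it with the new iterate gives the smoothing estimate, with a constant no larger than that of [18]. It also gives the stability of the smoother, which the W-cycle needs.
- The discrete KKT system is a single complex equation involving the self-adjoint solution operator of the state equation. Two levels can then be compared by the resolvent identity. No inf-sup condition, regularity result or duality argument for the system is needed.

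The ingredients are known in other contexts. The sign change is standard [2]. He and Yuan [14] interpreted primal-dual methods as proximal point iterations, and semidefinite metrics are treated in [4]. The telescoping argument is that of Brézis and Lions [7]; see [12] for its optimal constant. Identity (6) below also appears in [10]. Elimination of the control is used in [3], complex factors for distributed control in [8], and comparison of discrete solution operators in [15]. Our contribution is to combine these ideas into a direct proof, which we have not found in the literature.

Section 2 describes the multigrid method and proves the algebraic smoothing estimate. Section 3 reduces convergence to a short list of properties. Section 4 introduces the control problem. Sections 5 and 6 establish the approximation property and the smoothing property, and Section 7 contains concluding remarks.

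## 2 The framework

Let $W_0\subset W_1\subset\cdots$ be finite-dimensional spaces, and let $\mathcal B$ be a symmetric bilinear form that is nondegenerate on each of them. The Galerkin projection $\Pi_{k-1}:W_k\to W_{k-1}$ is defined by $\mathcal B(\xi-\Pi_{k-1}\xi,\chi)=0$ for all $\chi\in W_{k-1}$.

On level $0$ the discrete problem is solved exactly. On level $k\ge1$ a multigrid cycle has two stages:

1. Perform $m\geq 1$ smoothing steps, each of which multiplies the error by an operator $\mathcal M_k$.
2. Approximate the solution of the residual equation on $W_{k-1}$ by $\mu\ge2$ cycles started from zero, and add the result.

The error operator of the cycle is therefore

$$E_0=0,\qquad E_k=\bigl(I-\Pi_{k-1}+E_{k-1}^{\mu}\Pi_{k-1}\bigr)\mathcal M_k^m. \tag{1}$$

For the rest of this section we fix a level and a basis, and drop the index $k$. The Euclidean product is written $(\cdot,\cdot)$, and $\|\cdot\|$ is the Euclidean or spectral norm. Inequalities between symmetric matrices refer to their quadratic forms. The matrix of $\mathcal B$ and the smoother have the form

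$$\mathcal K=\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix},\qquad
\hat{\mathcal K}=\begin{pmatrix}\hat A&B^T\\ B&B\hat A^{-1}B^T-\hat S\end{pmatrix},\qquad
\mathcal M=I-\hat{\mathcal K}^{-1}\mathcal K. \tag{2}$$

Here $A,C$ are symmetric positive semidefinite, and $\hat A,\hat S$ are symmetric positive definite. The matrix $\hat{\mathcal K}$ is invertible, since block elimination shows that $\hat{\mathcal K}(s,r)=(\rho,\gamma)$ is equivalent to

$$r=\hat S^{-1}(B\hat A^{-1}\rho-\gamma),\qquad s=\hat A^{-1}(\rho-B^Tr). \tag{3}$$

For a symmetric positive definite $\mathcal L$, let $\|N\|_{\mathcal L}=\|\mathcal L^{-1/2}N\mathcal L^{-1/2}\|$. Put $\eta_1(1)=1$ and $\eta_1(m)=1/\bigl(2\sqrt{\lfloor m/2\rfloor}\bigr)$ for $m\ge2$, so that $\eta_1(m)\le1/\sqrt m$.

**Theorem 1.** *Suppose that*

$$\mathcal Q=\begin{pmatrix}\hat A-A&0\\0&\hat S-C-B\hat A^{-1}B^T\end{pmatrix}\ge0. \tag{4}$$

*Then, for all $m\ge1$ and all symmetric positive definite $\mathcal L$,*

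$$\|\mathcal K\mathcal M^m\|_{\mathcal L}\le\eta_1(m)\,\|\mathcal Q\|_{\mathcal L}
\qquad\text{and}\qquad
\|\mathcal M^m\|\le\|\hat{\mathcal K}^{-1}\|\,\|\mathcal Q\|. \tag{5}$$

*Proof.* Let $\mathcal J=\operatorname{diag}(I,-I)$ and consider the seminorm $|e|=(\mathcal Qe,e)^{1/2}$. For $e=(x,p)$ we have

$$|\mathcal Je|=|e|,\qquad (\mathcal J\mathcal Ke,e)=(Ax,x)+(Cp,p)\ge0,\qquad \hat{\mathcal K}-\mathcal K=\mathcal J\mathcal Q.$$

Given any $e_0$, put $e_j=\mathcal M^je_0$ and $\delta_j=e_{j-1}-e_j$. Subtracting $\mathcal K\delta_j$ from both sides of $\mathcal Ke_{j-1}=\hat{\mathcal K}\delta_j$ gives

$$\mathcal Ke_j=\mathcal J\mathcal Q\delta_j. \tag{6}$$

Hence $(\mathcal Q\delta_j,e_j)=(\mathcal J\mathcal Ke_j,e_j)\ge0$, and so

$$|e_j|^2+|\delta_j|^2\le|e_j+\delta_j|^2=|e_{j-1}|^2.$$

In particular, $\mathcal M$ does not increase the seminorm. Since $\delta_{j+1}=\mathcal M\delta_j$, both $|e_j|$ and $|\delta_j|$ are nonincreasing. Summation over $j=1,\dots,n$ yields the energy inequality

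$$|e_n|^2+n\,|\delta_n|^2\le|e_0|^2. \tag{7}$$

Because $\hat{\mathcal K}$ is symmetric, $\mathcal K\mathcal M=\mathcal M^T\mathcal K$. Thus $\mathcal K\mathcal M^m$ is symmetric, and for $1\le n\le m$ identity (6) gives

$$\bigl|(\mathcal K\mathcal M^me_0,e_0)\bigr|=\bigl|(\mathcal Ke_n,e_{m-n})\bigr|\le|\delta_n|\,|e_{m-n}|.$$

For $m=n=1$ the right-hand side is at most $|e_0|^2$. For $m\ge2$ take $n=\lfloor m/2\rfloor$. Then $|e_{m-n}|\le|e_n|$, and $2\sqrt n\,|\delta_n|\,|e_n|\le|e_0|^2$ by (7). In both cases

$$-\eta_1(m)\,\mathcal Q\le\mathcal K\mathcal M^m\le\eta_1(m)\,\mathcal Q,$$

which implies the first estimate. The second follows from $e_m=\hat{\mathcal K}^{-1}\mathcal J\mathcal Qe_{m-1}$ and

$$\|\mathcal Qe_{m-1}\|\le\|\mathcal Q\|^{1/2}|e_{m-1}|\le\|\mathcal Q\|^{1/2}|e_0|\le\|\mathcal Q\|\,\|e_0\|.\qquad\square$$

The first estimate contains Theorem 1 of [19], which is quoted there from [18] with the factor $\eta_0(m)=2^{1-m}\binom{m-1}{\lfloor m/2\rfloor}$. Indeed, $\eta_0(1)=1$, and for $n=\lfloor m/2\rfloor\ge1$,

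$$\eta_0(m)=\frac12\prod_{j=2}^n\Bigl(1-\frac1{2j}\Bigr)\ge\frac12\prod_{j=2}^n\Bigl(1-\frac1j\Bigr)^{1/2}=\eta_1(m).$$

## 3 Multigrid convergence analysis

We write $a\lesssim b$ if $a\le cb$ with a constant $c$ independent of $k$, $m$, $\mu$ and the vectors involved. We write $a\sim b$ if also $b\lesssim a$.

Let $|||\cdot|||_{0,k}$ be norms on $W_k$ with $|||\xi|||_{0,k}\sim|||\xi|||_{0,k-1}$ for $\xi\in W_{k-1}$. Define

$$|||\xi|||_{2,k}=\sup_{0\ne\chi\in W_k}\frac{|\mathcal B(\xi,\chi)|}{|||\chi|||_{0,k}},\qquad
|||\mathcal B|||_{0,k}=\sup_{0\ne\xi\in W_k}\frac{|||\xi|||_{2,k}}{|||\xi|||_{0,k}}.$$

The approximation property, the smoothing property and the stability of the smoother are, in this order, the following estimates for $\xi\in W_k$:

$$|||\mathcal B|||_{0,k}\,|||\xi-\Pi_{k-1}\xi|||_{0,k}\lesssim|||\xi|||_{2,k}, \tag{8}$$

$$|||\mathcal M_k^m\xi|||_{2,k}\lesssim m^{-1/2}\,|||\mathcal B|||_{0,k}\,|||\xi|||_{0,k}, \tag{9}$$

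$$|||\mathcal M_k^m\xi|||_{0,k}\lesssim|||\xi|||_{0,k}. \tag{10}$$

For completeness we include Hackbusch's argument [13] that they imply convergence.

**Lemma 1.** *Assume (8)–(10). There are constants $c$ and $m_0$ such that, for all $k\ge1$, $\mu\ge2$ and $m\ge m_0$, the operator norm $q_k$ of $E_k$ with respect to $|||\cdot|||_{0,k}$ satisfies $q_k\le c/\sqrt m\le1/2$.*

*Proof.* By (8) and (9), the two-grid operator $(I-\Pi_{k-1})\mathcal M_k^m$ has norm at most $\varepsilon=c_1/\sqrt m$, with $c_1$ independent of $k$ and $m$. Together with (10), this bounds $\Pi_{k-1}\mathcal M_k^m$ uniformly. So (1) and the equivalence of the norms on consecutive levels give

$$q_0=0,\qquad q_k\le\varepsilon+c_2\,q_{k-1}^{\mu},$$

with a uniform constant $c_2\ge1$. Choose $m_0$ so that $4c_2\varepsilon\le1$ for $m\ge m_0$. Then $q_{k-1}\le2\varepsilon\le1/2$ implies $q_k\le\varepsilon+4c_2\varepsilon^2\le2\varepsilon$, and the claim follows by induction. $\square$

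## 4 Application to an optimal control problem

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon and fix $\nu>0$. The subscripts $0$ and $1$ on $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$ and $H^1(\Omega)$. Given $y_d\in L^2(\Omega)$, the problem of [19] is to minimize

$$\tfrac12\|y-y_d\|_0^2+\tfrac\nu2\|u\|_0^2
\quad\text{subject to}\quad
-\Delta y+y=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\partial\Omega.$$

The bilinear form of its optimality system is

$$\mathcal B\bigl((y,u,p),(z,v,q)\bigr)=(y,z)_0+\nu(u,v)_0+(p,z)_1-(p,v)_0+(y,q)_1-(u,q)_0.$$

Starting from a triangulation $\mathcal T_0$, form $\mathcal T_k$ by splitting each triangle of $\mathcal T_{k-1}$ into four through its edge midpoints. The mesh size is $h_k=2^{-k}h_0$. Let $V_k$ be the space of continuous piecewise linear functions on $\mathcal T_k$, and let $W_k=V_k^3$. From now on, constants may depend on $\Omega$, $\mathcal T_0$ and $\nu$.

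For the state and the adjoint state we use the nodal basis. For the control we use the nodal basis divided by $h_k$. If $\underline\xi$ is the resulting coefficient vector of $\xi\in W_k$, the mesh-dependent norm of [19] is simply

$$|||\xi|||_{0,k}=h_k\|\underline\xi\|.$$

In the unscaled basis its matrix is $h_k^2\operatorname{diag}(I,h_k^2I,I)$, as in [19].

Let $M_k$ and $K_k$ be the nodal matrices of $(\cdot,\cdot)_0$ and $(\cdot,\cdot)_1$ on $V_k$. Then $\mathcal K_k$ has the form (2) with

$$A_k=\begin{pmatrix}M_k&0\\0&\nu h_k^{-2}M_k\end{pmatrix},\qquad
B_k=\begin{pmatrix}K_k&-h_k^{-1}M_k\end{pmatrix},\qquad C_k=0.$$

Every triangle of $\mathcal T_k$ is similar, with ratio $2^{-k}$, to a triangle of $\mathcal T_0$, and the number of triangles at a node is uniformly bounded. The element mass matrix has diagonal entries $|T|/6$ and eigenvalues $|T|/12$, $|T|/12$, $|T|/3$. Consequently

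$$(M_k)_{ii}\sim h_k^2,\qquad (K_k)_{ii}\sim1,\qquad \|K_k\|\lesssim1,\qquad
\tfrac12\operatorname{diag}M_k\le M_k\le2\operatorname{diag}M_k. \tag{11}$$

All blocks of $\mathcal K_k$ are therefore bounded, and one of them is $K_k$. This gives

$$\|\mathcal K_k\|\sim1,\qquad |||\mathcal B|||_{0,k}=h_k^{-2}\|\mathcal K_k\|\sim h_k^{-2}. \tag{12}$$

From (11) we also get

$$|||(z,v,q)|||_{0,k}^2\sim\|z\|_0^2+h_k^2\|v\|_0^2+\|q\|_0^2, \tag{13}$$

so the norms on consecutive levels are equivalent, as Section 3 requires.

Let $\pi_k$ be the $L^2$-projection onto $V_k$. Define the discrete solution operator $G_k:L^2(\Omega)\to V_k$ by

$$(G_kf,z)_1=(f,z)_0\quad\text{for all }z\in V_k.$$

Then $G_k\pi_k=G_k$. Moreover, $G_k$ is self-adjoint in $L^2(\Omega)$, because $(f,G_kg)_0=(G_kf,G_kg)_1$.

Extend $G_k$ to complex-valued functions and put $\omega=\nu^{-1/2}$. By self-adjointness, the spectrum of $G_k$ is real, and

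$$R_k=(I+\mathrm i\omega G_k)^{-1}$$

exists, commutes with $G_k$, and has norm at most $1$ in $L^2(\Omega)$.

**Lemma 2.** *For real $f,g,l\in L^2(\Omega)$ there is exactly one $(y_k,u_k,p_k)\in W_k$ with*

$$\mathcal B\bigl((y_k,u_k,p_k),(z,v,q)\bigr)=(f,z)_0+(g,v)_0+(l,q)_0\quad\text{for all }(z,v,q)\in W_k. \tag{14}$$

*With $\phi=l+\omega^2g+\mathrm i\omega f$, it is given by*

$$y_k+\mathrm i\omega p_k=R_kG_k\phi,\qquad \nu u_k=p_k+\pi_kg. \tag{15}$$

*Proof.* Testing (14) separately with $z$, $v$ and $q$ gives

$$p_k=G_k(f-y_k),\qquad \nu u_k=p_k+\pi_kg,\qquad y_k=G_k(l+u_k).$$

Hence $y_k=G_k(l+\omega^2g+\omega^2p_k)$, and $\zeta=y_k+\mathrm i\omega p_k$ satisfies $\zeta=G_k(\phi-\mathrm i\omega\zeta)$. This is (15). In particular, zero data force the zero solution. Thus $\mathcal B$ is nondegenerate on $W_k$, and a solution exists. $\square$

## 5 Approximation property

We use two textbook facts. For $f\in L^2(\Omega)$, let $Gf$ be the weak solution of $-\Delta w+w=f$, $\partial_nw=0$. Since $\Omega$ is bounded and convex, $\|Gf\|_{H^2(\Omega)}\lesssim\|f\|_0$ [11, Theorem 3.2.1.3]. The nodal interpolant $I_kw\in V_k$ of $w\in H^2(\Omega)$ satisfies $\|w-I_kw\|_1\lesssim h_k\|w\|_{H^2(\Omega)}$ [9, Section 3.2].

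By Galerkin orthogonality,

$$((G-G_k)f,f)_0=\|Gf-G_kf\|_1^2\le\|Gf-I_kGf\|_1^2\lesssim h_k^2\|f\|_0^2.$$

As $G-G_k$ is self-adjoint, this is the familiar bound $\|G-G_k\|_{L^2\to L^2}\lesssim h_k^2$. Hence

$$\|G_k-G_{k-1}\|_{L^2\to L^2}\lesssim h_k^2. \tag{16}$$

**Theorem 2.** *For the problem and the norms of Section 4, the approximation property (8) holds.*

*Proof.* Let $\xi=(y_k,u_k,p_k)\in W_k$, and choose $f,g,l\in V_k$ so that (14) holds. Then $\Pi_{k-1}\xi=(y_{k-1},u_{k-1},p_{k-1})$ solves (14) on level $k-1$ with the same data. Put

$$\varrho^2=\|f\|_0^2+h_k^{-2}\|g\|_0^2+\|l\|_0^2.$$

Testing (14) with $(f,h_k^{-2}g,l)$ and using (13) gives $\varrho^2\lesssim|||\xi|||_{2,k}\,\varrho$. Thus $\varrho\lesssim|||\xi|||_{2,k}$. Also $\|\phi\|_0\lesssim\varrho$, since $h_k\le h_0$.

We now use the resolvent identity

$$R_kG_k-G_{k-1}R_{k-1}=R_k\,(G_k-G_{k-1})\,R_{k-1},$$

which is checked by multiplying with $R_k^{-1}$ on the left and $R_{k-1}^{-1}$ on the right. Together with (15) and (16), it yields

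$$\|y_k-y_{k-1}\|_0+\|p_k-p_{k-1}\|_0\lesssim h_k^2\|\phi\|_0\lesssim h_k^2\varrho.$$

For the control, (15) gives

$$\nu h_k\|u_k-u_{k-1}\|_0\le h_k\|p_k-p_{k-1}\|_0+h_k\|g-\pi_{k-1}g\|_0\lesssim h_k^2\varrho,$$

because $\|g-\pi_{k-1}g\|_0\le\|g\|_0\le h_k\varrho$. By (13), $|||\xi-\Pi_{k-1}\xi|||_{0,k}\lesssim h_k^2\,|||\xi|||_{2,k}$. In view of (12), this is (8). $\square$

## 6 Smoothing property

We recall the smoother of [19], dropping the index $k$. Fix $\sigma,\tau,\kappa>0$ independently of the level; constants may now also depend on these numbers. Set

$$\hat A=\operatorname{diag}(\hat a_j)=\frac1\sigma\begin{pmatrix}\operatorname{diag}K&0\\0&\kappa h^{-2}\operatorname{diag}M\end{pmatrix}.$$

Formula (28) of [19] corresponds to $\kappa=1$, while the proof of Lemma 4 there uses $\kappa=\nu$. Both choices are covered.

For a node $i$, let $\mathcal I_i$ be the set of state and control indices belonging to $i$ and its neighbors. Let $d_j$ be the number of these sets that contain $j$, so that $1\le d_j\lesssim1$. The entries $b_{ij}$ of $B$ vanish unless $j\in\mathcal I_i$.

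Let $P_i$ extend a vector on $\mathcal I_i$ by zero and divide its $j$-th entry by $\sqrt{d_j}$. The local matrices are the diagonal matrix, row vector and positive number

$$\hat A_i=\operatorname{diag}(\hat a_j)_{j\in\mathcal I_i},\qquad
B_i=\bigl(\sqrt{d_j}\,b_{ij}\bigr)_{j\in\mathcal I_i},\qquad
\hat S_i=\frac1\tau B_i\hat A_i^{-1}B_i^T=\frac1\tau\sum_j\frac{d_jb_{ij}^2}{\hat a_j}.$$

Given the current residual $(\rho,\gamma)$, one smoothing step solves the patch problems

$$\begin{pmatrix}\hat A_i&B_i^T\\ B_i&B_i\hat A_i^{-1}B_i^T-\hat S_i\end{pmatrix}
\begin{pmatrix}s_i\\ r_i\end{pmatrix}=\begin{pmatrix}P_i^T\rho\\ \gamma_i\end{pmatrix}.$$

It then adds $s=\sum_iP_is_i$ to the primal variables and $r=(r_i)$ to the adjoint state.

Our scaling of the control basis does not alter this iteration. It multiplies the control rows and columns of the global and local systems by $h^{-1}$, and leaves $P_i$ and $\hat S_i$ unchanged.

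Put $\hat S=\operatorname{diag}(\hat S_i)$. The damping conditions of [19] are

$$\hat A\ge A,\qquad \hat S\ge B\hat A^{-1}B^T. \tag{17}$$

The first assertion of the next lemma is due to [18].

**Lemma 3.** *The smoother has the form (2) with these matrices $\hat A$ and $\hat S$. Conditions (17) hold whenever $\sigma\le\frac12\min(1,\kappa/\nu)$ and $\tau\le1$.*

*Proof.* By construction, $\sum_iP_iP_i^T=I$ and $\hat AP_i=P_i\hat A_i$, and $B_iP_i^T$ is the $i$-th row of $B$. Applying (3) to a patch problem therefore gives

$$r_i=\hat S_i^{-1}(B\hat A^{-1}\rho-\gamma)_i,\qquad
P_is_i=\hat A^{-1}\bigl(P_iP_i^T\rho-P_iB_i^Tr_i\bigr).$$

Summing the second equation over $i$ shows that $(s,r)$ satisfies the global equations (3).

The first condition in (17) follows from $M\le2\operatorname{diag}M\le2\operatorname{diag}K$. For the second, column $j$ of $B$ has at most $d_j$ nonzero entries, so Cauchy's inequality gives

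$$(B\hat A^{-1}B^Tq,q)=\sum_j\frac1{\hat a_j}\Bigl(\sum_ib_{ij}q_i\Bigr)^2
\le\sum_{i,j}\frac{d_jb_{ij}^2}{\hat a_j}\,q_i^2=\tau\,(\hat Sq,q).\qquad\square$$

**Theorem 3.** *If (17) holds on every level, then the additive Schwarz smoother has the smoothing property (9) and the stability property (10).*

*Proof.* By (11), $\hat a_j\sim1$. Hence $\hat S_i\sim\sum_jb_{ij}^2$, and this sum lies between $K_{ii}^2$ and $\|B\|^2$. So $\hat S_i\sim1$ as well. Thus $\hat A$, $\hat S$, their inverses and $B$ are uniformly bounded, and (3) gives $\|\hat{\mathcal K}^{-1}\|\lesssim1$.

By (17), $0\le\mathcal Q\le\operatorname{diag}(\hat A,\hat S)$, so $\|\mathcal Q\|\lesssim1$. Theorem 1 with $\mathcal L=I$, together with (12), now yields

$$\|\mathcal K\mathcal M^m\|\lesssim m^{-1/2}\|\mathcal K\|,\qquad \|\mathcal M^m\|\lesssim1.$$

Since $|||\xi|||_{0,k}=h\|\underline\xi\|$, $|||\xi|||_{2,k}=h^{-1}\|\mathcal K\underline\xi\|$ and $|||\mathcal B|||_{0,k}=h^{-2}\|\mathcal K\|$, these are (9) and (10). $\square$

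Lemma 1 and Theorems 2 and 3 give the convergence result.

**Theorem 4.** *Consider the problem and discretization of Section 4 with fixed $\nu>0$. Use the smoother of this section, with level-independent parameters satisfying (17). There are $c$ and $m_0$, depending only on $\Omega,\mathcal T_0,\nu,\sigma,\tau,\kappa$, such that for all $k\ge1$, $\mu\ge2$ and $m\ge m_0$,*

$$|||E_k\xi|||_{0,k}\le\frac c{\sqrt m}\,|||\xi|||_{0,k}\le\frac12\,|||\xi|||_{0,k}\qquad\text{for all }\xi\in W_k.$$

## 7 Concluding remarks

The proof imposes no fineness condition on the coarsest mesh, and convexity of $\Omega$ enters only through the scalar estimate (16). Post-smoothing may be added: by (10), it multiplies the right-hand side of the recursion in Lemma 1 by a uniform constant, which changes only $c$ and $m_0$. Lemma 3 also shows that $\tau=1$ is admissible, so the local problems may be taken with a zero lower right block.

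As in [19], the constants depend on $\nu$, the number of smoothing steps must be sufficiently large, and neither the V-cycle nor the multiplicative smoother is covered. Numerical experiments for the method are reported in [19].

## References

[1] R. E. Bank, B. D. Welfert, and H. Yserentant, *A class of iterative methods for solving saddle point problems*, Numer. Math., 56 (1990), pp. 645–666.

[2] M. Benzi, G. H. Golub, and J. Liesen, *Numerical solution of saddle point problems*, Acta Numer., 14 (2005), pp. 1–137.

[3] A. Borzì, K. Kunisch, and D. Y. Kwak, *Accuracy and convergence properties of the finite difference multigrid solution of an optimal control optimality system*, SIAM J. Control Optim., 41 (2003), pp. 1477–1497.

[4] K. Bredies, E. Chenchene, D. A. Lorenz, and E. Naldi, *Degenerate preconditioned proximal point algorithms*, arXiv:2109.11481.

[5] S. C. Brenner, *Multigrid methods for parameter dependent problems*, RAIRO Modél. Math. Anal. Numér., 30 (1996), pp. 265–297.

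[6] S. C. Brenner, S. Liu, and L.-Y. Sung, *Multigrid methods for saddle point problems: Karush-Kuhn-Tucker systems*, arXiv:1811.12434.

[7] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math., 29 (1978), pp. 329–345.

[8] Y. Choi, C. Farhat, W. Murray, and M. Saunders, *A practical factorization of a Schur complement for PDE-constrained distributed optimal control*, arXiv:1312.5653.

[9] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, North-Holland, Amsterdam, 1978.

[10] D. Drzisga, L. John, U. Rüde, B. Wohlmuth, and W. Zulehner, *On the analysis of block smoothers for saddle point problems*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 932–960; see also arXiv:1612.01333.

[11] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[12] G. Gu and J. Yang, *Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems*, arXiv:1904.05495.

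[13] W. Hackbusch, *Multi-Grid Methods and Applications*, Springer-Verlag, Berlin, 1985.

[14] B. He and X. Yuan, *Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective*, SIAM J. Imaging Sci., 5 (2012), pp. 119–149.

[15] M. Hinze, *A variational discretization concept in control constrained optimization: The linear-quadratic case*, Comput. Optim. Appl., 30 (2005), pp. 45–61.

[16] A. Reusken, *On maximum norm convergence of multigrid methods for two-point boundary value problems*, SIAM J. Numer. Anal., 29 (1992), pp. 1569–1578.

[17] J. Schöberl, R. Simon, and W. Zulehner, *A robust multigrid method for elliptic optimal control problems*, SIAM J. Numer. Anal., 49 (2011), pp. 1482–1503.

[18] J. Schöberl and W. Zulehner, *On Schwarz-type smoothers for saddle point problems*, Numer. Math., 95 (2003), pp. 377–399.

[19] R. Simon and W. Zulehner, *On Schwarz-type smoothers for saddle point problems with applications to PDE-constrained optimization problems*, Numer. Math., 111 (2009), pp. 445–468. Statement and formula numbers refer to the preprint version.

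[20] S. Takacs and W. Zulehner, *Convergence analysis of multigrid methods with collective point smoothers for optimal control problems*, Comput. Vis. Sci., 14 (2011), pp. 131–141.

[21] S. P. Vanka, *Block-implicit multigrid solution of Navier-Stokes equations in primitive variables*, J. Comput. Phys., 65 (1986), pp. 138–158.
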